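\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}

\title{Sparse recovery in spherical wave expansion\\ from near-field samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

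\begin{document}
\maketitle

\begin{abstract}
We ask how many probe readings are needed to recover a radiated electromagnetic field that is $s$-sparse in $N$ spherical waves. At a fixed distance the readings form a Wigner-D expansion, and preconditioning gives recovery from $N^{1/6}s$ samples up to logarithms. We show that varying the distance lowers the exponent: $CN^{1/8}s\log^6(N)$ readings of an ordinary dipole probe suffice for weighted $\ell_1$-minimization. We also show that the exponent $1/8$ is optimal among all nonadaptive placements of the probe outside the minimum sphere of the antenna and all recovery algorithms that tolerate noise. More generally, for bandwidth $B$ and electrical distance at least $R$, the optimal factor in front of $s$ is $\min\{B^{1/3},R^{1/4}\}$ up to logarithms. For a fixed source-free field, which can be probed from inside, the power of $N$ disappears altogether.
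\end{abstract}

\section{Introduction}
Suppose that the field radiated by an antenna is expanded in spherical waves of degree less than $B$. There are $N\approx2B^2$ coefficients, and they determine the far-field pattern. Often only $s\ll N$ of them are significant. Since every probe position costs measurement time, one wants to know how few positions are enough.

Compressed Sensing answers this question for a Bounded Orthonormal System (BOS). If the basis functions are bounded by $K$, then $K^2s$ random samples, up to logarithms, give the Restricted Isometry Property (RIP), and hence recovery by Basis Pursuit (BP) \cite{RV,FR}. The functions that arise in spherical measurements are not uniformly bounded. Rauhut and Ward \cite{RW} preconditioned the spherical harmonics and obtained $K^2\approx B^{1/2}$. Burq, Dyatlov, Ward and Zworski \cite{BDWZ} improved this to $K^2\approx B^{1/3}\approx N^{1/6}$. They observed that no weight can do better, because the harmonics have caustics at every latitude, and they asked whether another sampling strategy can eliminate the factor.

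Bangun, Behboodi and Mathar \cite{BBM,BBM2} treated the Wigner-D functions, which describe a rotating probe. Their factor is $B^{1/2}$. They suggested that $B^{1/3}$ might be attainable, and they applied the method numerically to near-field antenna measurement. Later work deals with optimized sampling points \cite{BC}, restricted domains and grids \cite{VYW,VYW2}, and non-spherical measurement surfaces \cite{CH}. The minimum number of samples was investigated by simulation in \cite{HNE}. For source-free fields, least squares approximation from samples in a ball is analyzed in \cite{CCD}.

In this work the distance of the probe is treated as a sampling variable. We prove that this lowers the factor to $B^{1/4}\approx N^{1/8}$, below the limit of preconditioning on the sphere, and that $B^{1/4}$ is the true limit for radiated fields. For source-free fields we remove the polynomial factor. The gain does not come from a better uniform bound, since the peaks of a spherical wave are present at every distance. It comes from the radial phases, which prevent the peaks of different degrees from adding coherently. This allows us to build an approximate dual system with the peaks cut off. We then prove a bilinear version of the RIP theorem in which $K^2$ is replaced by the product of the bounds of the system and of its dual. The lower bound uses sparse fields that stay close to a cone in the whole measurement region.

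Section \ref{sec:bg} fixes the measurement model and collects the estimates we need. Section \ref{sec:main} states the recovery theorems and the lower bound, and Section \ref{sec:snf} spells out what they mean for antenna measurement. All proofs are in the appendix.

\subsection{Notation}
Spherical coordinates are $(r,\theta,\phi)$ and $\hat\bx=\bx/r$. Lengths are scaled so that the wavenumber is one. Vectors and matrices are bold, $\bu\cdot\bv=\sum_ju_jv_j$ involves no conjugation, and $\ii=\sqrt{-1}$. We write
\[
\Sigma_s=\{\bv\in\mathbb C^N:\norm{\bv}_0\le s,\ \norm{\bv}_2\le1\},\qquad
\sigma_s(\bv)_p=\inf_{\norm{\bz}_0\le s}\norm{\bv-\bz}_p,\qquad \cL=\log N,
\]
where $1\le s\le N$. The letters $C,c,C^*,C_1,\dots$ denote positive absolute constants.

\section{Definitions and Background}\label{sec:bg}
\subsection{Spherical Waves}
Let $Y_l^k$ be the spherical harmonics, orthonormal for the uniform probability measure on $\mathbb S^2$, with $Y_l^k=0$ for $|k|>l$. Put $\lambda_l=l(l+1)$. With $\nabla_S$ the surface gradient, the tangential fields
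\[
\bX_{1lk}=\lambda_l^{-1/2}\,\hat\bx\times\nabla_SY_l^k,\qquad \bX_{2lk}=\hat\bx\times\bX_{1lk}
\]
are orthonormal for the same measure. With $\mathsf h_l$ the spherical Hankel function of the first kind, put
\[
\psi_{1l}(r)=\ii^{\,l+1}r\,\mathsf h_l(r),\qquad \psi_{2l}(r)=-\ii\,\psi_{1l}'(r).
\]
Both functions are asymptotic to $e^{\ii r}$ as $r\to\infty$.

\begin{definition}[Spherical wave expansion \cite{Hansen}]
The TE and TM waves are $\mathbf F_{1lk}=r^{-1}\psi_{1l}\bX_{1lk}$ and $\mathbf F_{2lk}=-\ii\,\nabla\times\mathbf F_{1lk}$. A \emph{radiated field} of bandwidth $B\ge2$ is
\begin{equation}\label{eq:field}
\mathbf E=\sum_{h=1}^2\sum_{l=1}^{B-1}\sum_{k=-l}^lT_{hlk}\,\mathbf F_{hlk}.
\end{equation}
Its coefficient vector $\bT$ has $N=2(B^2-1)$ entries, indexed by $j=(h,l,k)$. A \emph{source-free field} is defined in the same way, with $\mathsf h_l$ replaced by the spherical Bessel function $\mathsf j_l=\operatorname{Re}\mathsf h_l$.
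\end{definition}

In these units the minimum sphere enclosing the antenna has radius about $B$, so a radiated field can be probed only at $r\ge B$. A dipole probe with polarization $\mathbf e_\chi=\cos\chi\,\mathbf e_\theta+\sin\chi\,\mathbf e_\phi$ reads, after correction for the spreading factor $1/r$,
\begin{equation}\label{eq:reading}
y(r,\theta,\phi,\chi)=r\,\mathbf e_\chi\cdot\mathbf E=\sum_jT_j\,\psi_{hl}(r)\,\mathbf e_\chi\cdot\bX_j(\theta,\phi).
\end{equation}
The function $\mathbf e_\chi\cdot\bX_{hlk}$ is a linear combination of the Wigner-D functions $\mathrm D_l^{-k,\pm1}(\theta,\phi,\chi)$, and it depends on $\phi$ only through $e^{\ii k\phi}$. For fixed $r$, \eqref{eq:reading} is thus the transmission formula with $n=\pm1$ that is used in \cite[Section 4.2]{BBM}.

\begin{definition}[Sampling measure]
Under $\nu_R$ the variables $r,\theta,\phi,\chi$ are independent. The variables $r$, $\phi$ and $\chi$ are uniform on $[R,2R]$, $[0,2\pi)$ and $\{0,\pi/2\}$, and $\theta$ has density $Z^{-1}(|\cos\theta|+1/B)^{-1}$ on $[0,\pi]$. Here $Z\le C\cL$ is the normalizing constant. The preconditioning function $P$ and the preconditioned row $\ba\in\mathbb C^N$ are
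\[
P(\theta)^2=\tfrac Z2\sin\theta\,\big(|\cos\theta|+1/B\big),\qquad
a_j=\sqrt2\,P(\theta)\,\psi_{hl}(r)\,\mathbf e_\chi\cdot\bX_j(\theta,\phi).
\]
\end{definition}

The weight $P^2$ turns the law of $(\theta,\phi)$ into the uniform measure. Therefore $\E P^2=1$ and
\begin{equation}\label{eq:orth}
\E\big[a_j\overline{a_{j'}}\,\big|\,r\big]=|\psi_{hl}(r)|^2\,\delta_{jj'}.
\end{equation}

\subsection{Angular and Radial Bounds}
We use three known bounds. They are, in order, a consequence of the addition theorem, \cite[Theorem 1]{BDWZ}, and a consequence of the bounds for the Hermite and Bessel regimes in \cite[Sections 1 and 3]{CCM}.

\begin{lemma}[Bounds for spherical harmonics]\label{lem:Y}
For $l\ge1$ and $|k|\le l$,
\[
|Y_l^k|^2\le2l+1,\qquad
|\sin^2\theta\cos\theta|^{1/3}|Y_l^k|^2\le Cl^{1/3},\qquad
|Y_l^k|^2\le C\Big|\sin^2\theta-\frac{k^2}{(l+1/2)^2}\Big|^{-1/2}.
\]
\end{lemma}

\begin{corollary}[Bounds for the angular factors]\label{cor:ang}
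Let $g_{lk}(\theta)=P^2|\bX_{1lk}|^2=P^2|\bX_{2lk}|^2$. For $1\le l<B$ and every set $I$ of consecutive degrees in this range,
\[
g_{lk}\le C\cL\,l^{1/3},\qquad \E g_{lk}^2\le C\cL^2,\qquad \sum_{l\in I}g_{lk}\le C\cL\sqrt{|I|\max I}.
\]
\end{corollary}

The middle bound says that the peaks, although high, carry little energy.

The function $\psi_{1l}$ solves $\psi''+q_l^2\psi=0$ with $q_l(r)=(1-\lambda_l/r^2)^{1/2}$. For $r\ge2(l+1)$ we have $\int_r^\infty|q_l^{-1/2}(q_l^{-1/2})''|\le C\lambda_l/r^3$. The Liouville--Green theorem \cite[Chapter 6, Theorem 2.2]{Olver} therefore gives the following.

\begin{lemma}[Approximation of Hankel functions]\label{lem:WKB}
Let $S_l(r)=r+\int_r^\infty(1-q_l)$. For $r\ge2(l+1)$,
\[
\big|\psi_{1l}-q_l^{-1/2}e^{\ii S_l}\big|+\big|\psi_{2l}-q_l^{1/2}e^{\ii S_l}\big|\le C\lambda_l/r^3 .
\]
\end{lemma}

Given $R$, we divide the degrees $1\le l\le R/2-1$ into \emph{blocks} according to the value of $\lfloor\lambda_l/R\rfloor$. A block $I=\{l_1,\dots,l_2\}$ satisfies $(l_2-l_1)(l_1+l_2+1)<R$, so
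\begin{equation}\label{eq:block}
|I|\max I\le2R.
\end{equation}

\begin{corollary}[Bounds for the radial factors]\label{cor:rad}
We have $c\le|\psi_{hl}(r)|\le C$ for $r\ge2(l+1)$. If $r$ is uniform on $[R,2R]$, then for $h\in\{1,2\}$, degrees $l\le R/2-1$ and arbitrary $c_l\in\mathbb C$,
\[
|\E\psi_{hl}^2|\le\frac CR,\qquad
\E\Big|\sum_lc_l\psi_{hl}(r)\Big|^2\le C\sum_{\text{blocks }I}\Big(\sum_{l\in I}|c_l|\Big)^2 .
\]
\end{corollary}

\subsection{Sparse Recovery with a Dual System}
The RIP asks that $\mathbf A^*\mathbf A$ act almost as the identity on sparse vectors. For recovery it is enough that $\mathbf B^*\mathbf A$ do so for some matrix $\mathbf B$. This is the restricted biorthogonality property of Lee, Bresler and Junge \cite{LBJ}. The usual argument for BP \cite[Chapter 6]{FR} then gives the following.

\begin{lemma}[Recovery from restricted biorthogonality]\label{lem:rec}
Let $\mathbf M\in\mathbb C^{N\times N}$ satisfy $|\bv^*(\mathbf M-\mathbf I)\bu|\le1/8$ for all $\bu,\bv\in\Sigma_s$. If $\norm{\bx^\#}_1\le\norm{\bx}_1$, then
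\[
\norm{\bx-\bx^\#}_2\le\frac{4\sigma_s(\bx)_1}{\sqrt s}+5\sup_{\bv\in\Sigma_s}|\bv^*\mathbf M(\bx-\bx^\#)|.
\]
\end{lemma}

The two corollaries and this lemma are proved in Appendix \ref{app:bg}.

\section{Main Results}\label{sec:main}
The number of samples is governed by
\[
\kappa=\min\{B^{1/3},R^{1/4}\}.
\]
For a parameter $\Lambda\in[\kappa,B^{1/3}]$, let $\bW$ be the diagonal matrix with entries $W_{jj}=w_l$, where
\[
w_l=\max\{1,\,l^{1/3}/\Lambda\}^{1/2},\qquad 1\le w_l\le\Gamma:=(B^{1/3}/\Lambda)^{1/2}.
\]
The idea of weights that follow the sup norms of the basis functions is taken from \cite{RW2}. Here, however, sparsity is still counted without weights. The first step is to construct the dual system.

\begin{proposition}[Bounds on a dual system]\label{prop:dual}
Let $R\ge2B$ and $\tilde\ba=\bW^{-1}\ba$. There is a function $\bb(r,\theta,\phi,\chi)\in\mathbb C^N$ such that, under $\nu_R$, for all unit vectors $\bu,\bv$ and all $j$,
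\begin{gather}
\big|\E(\tilde\ba\cdot\bu)\overline{(\bb\cdot\bv)}-\bv^*\bu\big|\le\tfrac1{16},\qquad
\E|\tilde\ba\cdot\bu|^2\le C,\qquad \E|\bb\cdot\bv|^2\le C\Gamma^2,\label{eq:dual1}\\
\norm{\tilde\ba}_\infty^2\le C\cL\Lambda,\qquad \norm{\bb}_\infty^2\le C\cL^2\kappa,\qquad
\E|\tilde a_j|^2|\bb\cdot\bv|^2\le C\cL^2\kappa.\label{eq:dual2}
\end{gather}
\end{proposition}
\begin{proof}Appendix \ref{app:dual}.\end{proof}

The two systems may have different bounds. The next result depends on the product of these bounds, rather than on the square of the larger one.

\begin{proposition}[Restricted biorthogonality with unequal bounds]\label{prop:rbop}
Let $(\ba_i,\bb_i)$, $1\le i\le m$, be independent copies of any random pair $(\ba,\bb)$ in $\mathbb C^N\times\mathbb C^N$, $N\ge2$, with $\norm{\ba}_\infty\le K_1$ and $\norm{\bb}_\infty\le K_2$. Suppose that $\E|\ba\cdot\bu|^2\le U$ and $\E|a_j|^2|\bb\cdot\bv|^2\le V$ for all $\bu,\bv\in\Sigma_s$ and all $j$. Put $p=\log(2mN)$. With probability at least $1-e^{-p}$,
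\[
\sup_{\bu,\bv\in\Sigma_s}\Big|\frac1m\sum_{i=1}^m(\ba_i\cdot\bu)\overline{(\bb_i\cdot\bv)}-\E(\ba\cdot\bu)\overline{(\bb\cdot\bv)}\Big|
\le Cp^2\sqrt{\frac{s(UK_2^2+V)}m}+Cp^4\,\frac{sK_1K_2}m .
\]
\end{proposition}
\begin{proof}Appendix \ref{app:rbop}.\end{proof}

Combining the two propositions with Lemma \ref{lem:rec} gives the recovery theorem. The dual system appears only in its proof.

\begin{theorem}[Sparse recovery for radiated fields]\label{thm:upper}
Let $R\ge2B$ and $\Lambda\in[\kappa,B^{1/3}]$. Draw $(r_i,\theta_i,\phi_i,\chi_i)$, $1\le i\le m$, independently from $\nu_R$, where
\[
m\ge C^*\sqrt{\kappa\Lambda}\;s\log^6(N).
\]
Let $\mathbf A\in\mathbb C^{m\times N}$ map $\bT$ to the readings \eqref{eq:reading}, and let $\mathbf P=\operatorname{diag}(P(\theta_i))$. With probability at least $1-1/N$, the following holds simultaneously for all $\bT\in\mathbb C^N$ and all $\mathbf y=\mathbf A\bT+\boldsymbol\eta$ with $\norm{\boldsymbol\eta}_\infty\le\epsilon$. Every solution $\bT^\#$ of
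\[
\min\norm{\bW\bz}_1\quad\text{subject to}\quad\norm{\mathbf P(\mathbf A\bz-\mathbf y)}_2\le\sqrt{2m}\,\epsilon
\]
satisfies
\[
\norm{\bT-\bT^\#}_2\le\frac{4\sigma_s(\bW\bT)_1}{\sqrt s}+C\,\Gamma\epsilon .
\]
In particular, every $s$-sparse $\bT$ is recovered exactly from noiseless readings.
\end{theorem}
\begin{proof}Appendix \ref{app:upper}.\end{proof}

The choice $\Lambda=\kappa$ needs $C^*\kappa s\log^6(N)$ samples. We show next that the factor $\kappa$ cannot be improved by other positions, by other algorithms, or by probes of moderate size.

\begin{definition}
An \emph{admissible probe} at distance $R$ is a linear functional $\mathcal M$ on the fields \eqref{eq:field}, together with a set $\Omega\subset\{|\bx|\ge R\}$ of diameter at most $\sqrt R$, such that $|\mathcal M(\mathbf E)|\le\sup_{\bx\in\Omega}|\bx|\,|\mathbf E(\bx)|$.
\end{definition}

This includes a dipole of any orientation at any point with $r\ge R$. After normalization, it also includes any probe whose reading is the integral of $\mathbf E$ against a current on $\Omega$.

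\begin{theorem}[Lower bound]\label{thm:lower}
Let $R\ge B$, $\kappa\le s\le\kappa^4$ and $0<\epsilon\le1$. Let $m$ admissible probes at distance $R$ be chosen, deterministically or at random, independently of the field. Suppose that for every $s$-sparse $\bT$ with $\norm{\bT}_2=1$, and every rule that perturbs the reading of each probe by at most $\epsilon$, a given algorithm finds $\bT$ to within $1/2$ in $\ell_2$-norm with probability at least $2/3$. Then
\[
m\ge\frac{c\,\kappa\,s}{\log^4(N/\epsilon)} .
\]
\end{theorem}
\begin{proof}Appendix \ref{app:lower}.\end{proof}

Since $\kappa^4\ge B$, the range of $s$ always contains $\kappa\le s\le B$. The obstruction is that the probe cannot come close to the origin. For a source-free field it can. Let $R_0$ be a large absolute constant, and let $\mathcal R$ consist of $R_0,2R_0,4R_0,\dots$, up to the first of these numbers that is at least $2B$. The measure $\nu_{\rm in}$ draws $R$ uniformly from $\mathcal R$ and then samples from $\nu_R$. Its points lie in a ball of radius $CB$.

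\begin{theorem}[Recovery of a fixed field]\label{thm:fixed}
Fix $\bT\in\mathbb C^N$ and an integer $t\ge1$. Suppose that the readings have errors $|\eta_i|\le\epsilon$, and that the pairs formed by the $i$-th sample and $\eta_i$ are i.i.d. In each of the following cases, an iterative thresholding algorithm returns a vector $\bT^\#$ that satisfies the stated bound with probability at least $1-1/N$.
\begin{enumerate}
\item[(a)] For a source-free field and $m\ge C^*t\,s\log^6(tN)$ samples from $\nu_{\rm in}$,
\[
\norm{\bT-\bT^\#}_2\le4^{-t}\norm{\bT}_2+4\sigma_s(\bT)_2+C\sqrt{\log N}\,\epsilon .
\]
\item[(b)] For a radiated field, $R\ge2B$ and $m\ge C^*t\,\kappa s\log^3(tN)$ samples from $\nu_R$,
\[
\norm{\bT-\bT^\#}_2\le4^{-t}\norm{\bT}_2+4\sigma_s(\bT)_2+C\epsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}Appendix \ref{app:fixed}.\end{proof}

Theorem \ref{thm:lower} also covers guarantees for a fixed field. The difference between (a) and (b) is therefore a property of the two problems and not of the method.

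\section{Spherical Near-Field Measurement}\label{sec:snf}
\subsection{Number of Samples}
Suppose that the probe may approach the antenna to within a fixed multiple of its minimum radius, so that $R\approx B$. The table lists the factor in front of $s$, up to logarithms.

\begin{center}
\begin{tabular}{lll}
\hline
Sampling & Result & Factor\\
\hline
one sphere & BP, Wigner-D bound \cite{BBM} & $B^{1/2}\approx N^{1/4}$\\
one sphere & BP, spherical harmonics \cite{BDWZ} & $B^{1/3}\approx N^{1/6}$\\
shell & BP, Theorem \ref{thm:upper} with $\Lambda=B^{1/3}$ & $B^{7/24}\approx N^{7/48}$\\
shell & weighted BP, Theorem \ref{thm:upper} with $\Lambda=\kappa$ & $B^{1/4}\approx N^{1/8}$\\
anywhere in $r\ge B$ & lower bound, Theorem \ref{thm:lower} & $B^{1/4}\approx N^{1/8}$\\
\hline
\end{tabular}
\end{center}

The exponents in \cite{BBM} refer to the number of all Wigner-D functions of degree less than $B$, which is of order $B^3$. In that count, the exponent proved there is $1/6$, the one suggested there is $1/9$, and the optimal one for the antenna problem is $1/12$.

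In the third row $\bW=\mathbf I$ and $\Gamma=1$. Thus ordinary BP, with its usual error bound, already gains from the varying distance. In the fourth row the weights and the noise factor are at most $\Gamma\approx N^{1/48}$. Theorem \ref{thm:fixed}(b) removes this factor for a fixed field.

\subsection{Role of the Distance}
The factor $\kappa$ grows like $R^{1/4}$ until $R=B^{4/3}$ and is constant afterwards. The gain is therefore lost well before the far-field distance $R\approx B^2$.

The gain also requires that the distance vary. The dipole readings of $\bT$ on a sphere of radius $r_0\ge2B$ equal the readings of the coefficients $T_j\psi_{hl}(r_0)/\psi_{hl}(r_1)$ on the sphere of radius $r_1=2B^{4/3}$. By Corollary \ref{cor:rad}, this diagonal change of coefficients is bounded and has a bounded inverse. Hence the lower bound with $\kappa=B^{1/3}$ applies to robust recovery from dipole readings on any single such sphere.

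The exponent has a simple heuristic explanation. A wave of degree $l$ consists of rays that pass the origin at distance $l$, and it peaks on a cone to which these rays are tangent. Between $r=R$ and infinity, the point $\hat\bx$ on such a ray moves through an angle of about $l/R$. A field can therefore stay within an angle $\omega=\max\{(l/R)^2,l^{-2/3}\}$ of the cone, the second term being the diffraction limit. This takes $\omega^{-1/2}$ degrees per order, and there are $1/\omega$ cones to be examined. The resulting factor is $\omega^{-1/2}=\min\{R/l,l^{1/3}\}$, whose maximum over $l<B$ is about $\kappa$.

\section{Conclusion and Discussion}
We have determined, up to logarithms, the optimal oversampling factor for sparse recovery of a radiated field with a small probe. It is $\min\{B^{1/3},R^{1/4}\}$, and it is attained by a dipole with two polarizations and a convex program. A fixed source-free field needs only logarithmic oversampling.

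The results are asymptotic. We have not optimized the constants or the logarithms, and we make no claim about the gain at a particular bandwidth. The lower bound concerns nonadaptive measurements and $\kappa\le s\le\kappa^4$, and for other sparsities fewer samples may suffice. We do not know whether $7/48$ is the best exponent for unweighted BP, or whether Theorem \ref{thm:fixed}(a) can be made uniform over all sparse fields.

\appendix
\section{Appendix}
\subsection{Proofs of Corollaries \ref{cor:ang} and \ref{cor:rad} and Lemma \ref{lem:rec}}\label{app:bg}

\emph{Corollary \ref{cor:ang}.} The ladder relations for the angular momentum operator give
\[
\lambda_l|\bX_{1lk}|^2=k^2|Y_l^k|^2+\tfrac12\big(\lambda_l-k(k+1)\big)|Y_l^{k+1}|^2+\tfrac12\big(\lambda_l-k(k-1)\big)|Y_l^{k-1}|^2 .
\]
So $|\bX_{1lk}|^2\le\sum_{|k'-k|\le1}|Y_l^{k'}|^2$, and it suffices to prove the three bounds for $P^2|Y_l^k|^2$. The first follows from Lemma \ref{lem:Y}, because $\sin\theta\,|\cos\theta|\le|\sin^2\theta\cos\theta|^{1/3}$ and $(2l+1)/B\le2$.

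For the second, put $x=|\cos\theta|$ and $x_0=(1-k^2/(l+1/2)^2)^{1/2}$. Lemma \ref{lem:Y} gives $|Y_l^k|^4\le C/(|x^2-x_0^2|+B^{-2})$. Since $|x^2-x_0^2|$ is at least $x|x-x_0|$ and at least $(x-x_0)^2$,
\[
\E P^4|Y_l^k|^4\le CZ\int_0^1\frac{(x+1/B)\,\dd x}{|x^2-x_0^2|+B^{-2}}
\le CZ\int_0^1\Big(\frac1{|x-x_0|+B^{-2}}+\frac{1/B}{(x-x_0)^2+B^{-2}}\Big)\dd x\le C\cL^2 .
\]

For the third, put $\mu=l+1/2$ and $\mu_0=|k|/\sin\theta$. Then
\[
\sin\theta\,|Y_l^k|^2\le C\mu\,|\mu^2-\mu_0^2|^{-1/2}\le C\mu^{1/2}|\mu-\mu_0|^{-1/2}.
\]
The sum of these terms over $l\in I$ with $|\mu-\mu_0|\ge1$ is at most $C\sqrt{|I|\max I}$, and $P^2\le C\cL\sin\theta$. At most two degrees remain, and the first bound applies to them. \qed

\medskip
\emph{Corollary \ref{cor:rad}.} Lemma \ref{lem:WKB} gives $|\psi_{hl}|\le C$. The Wronskian identity $\operatorname{Re}(\overline{\psi_{1l}}\psi_{2l})=1$ then gives $|\psi_{hl}|\ge c$. Since $S_l'=q_l\in[\sqrt3/2,1]$ is monotone, one integration by parts gives $|\E q_l^{\pm1}e^{2\ii S_l}|\le C/R$. Hence $|\E\psi_{hl}^2|\le C/R$.

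In the last inequality, the errors in Lemma \ref{lem:WKB} contribute at most $C\sum_l|c_l|^2\sum_{l\le R/2}\lambda_l^2/R^6\le C\sum_l|c_l|^2$. For the main terms we substitute $\tau=R/r\in[1/2,1]$. We majorize the density of $\tau$ by a fixed smooth function $\zeta\ge0$ supported in $(1/4,3/2)$. On this interval $q_l=(1-\lambda_l\tau^2/R^2)^{1/2}\ge1/2$, and each $\tau$-derivative of $q_l$ is bounded uniformly in $l$ and $R$. Moreover,
\[
\frac{\dd}{\dd\tau}(S_l-S_{l'})=-\frac R{\tau^2}(q_l-q_{l'})=\frac{\lambda_l-\lambda_{l'}}{R}\cdot\frac1{q_l+q_{l'}} .
\]
Two integrations by parts give
\[
\Big|\int\zeta\,(q_lq_{l'})^{\pm1/2}e^{\ii(S_l-S_{l'})}\dd\tau\Big|\le C\big(1+|\lfloor\lambda_l/R\rfloor-\lfloor\lambda_{l'}/R\rfloor|\big)^{-2}.
\]
Now expand the square, group the terms by blocks and apply Schur's test. \qed

\medskip
\emph{Lemma \ref{lem:rec}.} Let $\bz=\bx-\bx^\#$, $\sigma=\sigma_s(\bx)_1/\sqrt s$ and $\rho=\sup_{\bv\in\Sigma_s}|\bv^*\mathbf M\bz|$. Split $\bz=\bz_0+\bz_1+\cdots$ into groups of $s$ entries in order of decreasing modulus. The hypothesis $\norm{\bx^\#}_1\le\norm{\bx}_1$ implies $\norm{\bz}_1\le2\sqrt s\,\norm{\bz_0}_2+2\sigma_s(\bx)_1$. Hence
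\[
\norm{\bz}_2\le\sum_{n\ge0}\norm{\bz_n}_2\le\norm{\bz_0}_2+\norm{\bz}_1/\sqrt s\le3\norm{\bz_0}_2+2\sigma .
\]
Testing with $\bv=\bz_0/\norm{\bz_0}_2$ gives $\norm{\bz_0}_2\le\rho+\frac18(3\norm{\bz_0}_2+2\sigma)$. So $\norm{\bz_0}_2\le(8\rho+2\sigma)/5$, and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:dual}}\label{app:dual}
Condition on $\theta$, and let $\bv$ be a vector that may depend on $\theta$. Averaging over $\phi$ makes different orders $k$ orthogonal. We separate the two values of $h$ at the cost of a factor $2$ and apply Corollary \ref{cor:rad}. This gives
\[
\E\big[|\ba\cdot\bv|^2\,\big|\,\theta\big]\le C\sum_{h,k}\sum_I\Big(\sum_{l\in I}|v_{hlk}|\sqrt{g_{lk}}\Big)^2 .
\]
We apply the Cauchy--Schwarz inequality to the inner sum in two ways. By \eqref{eq:block} and Corollary \ref{cor:ang},
\begin{align}
\E\big[|\ba\cdot\bv|^2\,\big|\,\theta\big]&\le C\sum_j\frac Rl\,g_{lk}(\theta)\,|v_j|^2,\label{eq:key1}\\
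\E\big[|\ba\cdot\bv|^2\,\big|\,\theta\big]&\le C\cL\sqrt R\,\norm{\bv}_2^2.\label{eq:key2}
\end{align}

Call a degree $l<B$ \emph{low} if $l\le\kappa^3$, and \emph{high} otherwise. Low degrees have $w_l=1$. High degrees exist only if $R=\kappa^4$. They satisfy $w_l^2\le l^{1/3}/\kappa$, and therefore
\begin{equation}\label{eq:high}
w_l^2R/l\le w_l^4R/l\le\kappa^2l^{-1/3}\le\kappa .
\end{equation}
Let $\gamma_j=\E|\psi_{hl}|^2\in[c,C]$ and $D=C_1\cL^2$, with $C_1$ large. Define
\[
b_j^0=\gamma_j^{-1}w_l\,a_j,\qquad b_j=b_j^0\;\mathbf 1\{w_l^2g_{lk}(\theta)\le D\kappa\}.
\]
For low degrees $g_{lk}\le C\cL\kappa$, so $b_j=b_j^0$. The two sup norm bounds in \eqref{eq:dual2} follow from $|a_j|^2\le Cg_{lk}\le C\cL l^{1/3}$.

By \eqref{eq:orth} we have $\E(\tilde\ba\cdot\bu)\overline{(\bb^0\cdot\bv)}=\bv^*\bu$, $\E|\tilde\ba\cdot\bu|^2\le C$ and $\E|\bb^0\cdot\bv|^2\le C\Gamma^2$. The truncation depends only on $\theta$. So \eqref{eq:key1} and \eqref{eq:high} give
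\[
\E|(\bb^0-\bb)\cdot\bv|^2\le C\sum_{j\text{ high}}\frac{Rw_l^2}l\,\E\big[g_{lk}\mathbf 1\{w_l^2g_{lk}>D\kappa\}\big]|v_j|^2
\le C\sum_{j\text{ high}}\frac{Rw_l^4}l\,\frac{\E g_{lk}^2}{D\kappa}|v_j|^2\le\frac C{C_1}.
\]
For $C_1$ large, \eqref{eq:dual1} follows by the Cauchy--Schwarz inequality.

It remains to bound the mixed moment. Fix $j'=(h',l',k')$, and put $g=g_{l'k'}$ and $H(\theta)=\E[|\bb\cdot\bv|^2\,|\,\theta]$. Then $\E|\tilde a_{j'}|^2|\bb\cdot\bv|^2\le C\,\E gH$. It suffices to treat the low and high parts of $\bv$ separately. If $\bv$ is supported on high degrees, then by \eqref{eq:key1}, \eqref{eq:high} and Corollary \ref{cor:ang},
\[
\E gH\le C\kappa\sum_j|v_j|^2\,\E[g\,g_{lk}]\le C\cL^2\kappa .
\]
If $\bv$ is supported on low degrees, then $\E H\le C$ by \eqref{eq:orth}, and $H\le C\cL\sqrt R$ by \eqref{eq:key2}. Hence
\[
\E gH\le(\E g^2)^{1/2}(\norm{H}_\infty\E H)^{1/2}\le C\cL^{3/2}R^{1/4}
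\qquad\text{and}\qquad \E gH\le\norm{g}_\infty\E H\le C\cL B^{1/3}.
\]
The smaller of these bounds is at most $C\cL^2\kappa$. \qed

\subsection{Proof of Proposition \ref{prop:rbop}}\label{app:rbop}
We use symmetrization and Maurey's covering argument as in \cite{RV}, but we chain in the variable $\bv$ only.

\emph{Step 1: fixed vectors.} Let $\ba_i,\bb_i$ be fixed, with $\norm{\bb_i}_\infty\le K$, and let $\varepsilon_i$ be independent random signs. Put
\begin{gather*}
X(\bv)=\sup_{\bu\in\Sigma_s}\Big|\sum_i\varepsilon_i(\ba_i\cdot\bu)\overline{(\bb_i\cdot\bv)}\Big|,\qquad \norm{\bv}_b=\max_i|\bb_i\cdot\bv|,\\
F^2=\sup_{\bu\in\Sigma_s}\sum_i|\ba_i\cdot\bu|^2,\qquad G^2=\max_j\sup_{\bv\in\Sigma_s}\sum_i|a_{ij}|^2|\bb_i\cdot\bv|^2 .
\end{gather*}
We claim that
\begin{equation}\label{eq:chain}
\norm[\Big]{\sup_{\bv\in\Sigma_s}X(\bv)}_{L^p}\le Cp^2\sqrt s\,(KF+G).
\end{equation}
The map $X$ is a seminorm. For $\bv\in\Sigma_s$,
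\[
\E X(\bv)\le\sqrt s\;\E\max_j\Big|\sum_i\varepsilon_ia_{ij}\overline{(\bb_i\cdot\bv)}\Big|\le C\sqrt{sp}\,G .
\]
For any $\bv$, the quantity $X(\bv)$ is a convex function of $(\varepsilon_i)$ with Lipschitz constant $F\norm{\bv}_b$. The concentration inequality for convex Lipschitz functions \cite[Theorem 6.10]{BLM} gives
\[
\mathbb P\{X(\bv)>\E X(\bv)+xF\norm{\bv}_b\}\le e^{-cx^2}\qquad(x>0).
\]

Every $\bv\in\Sigma_s$ is the mean of a random vector with values in the $4N$ points $\sqrt{2s}\,\{\pm1,\pm\ii\}\mathbf e_j$. By Hoeffding's inequality, some average of at most $C4^np$ such points is within $2^{-n-1}K\sqrt s$ of $\bv$ in $\norm{\cdot}_b$. So $\Sigma_s$ has a net $\mathcal N_n\subset\Sigma_s$ of radius $2^{-n}K\sqrt s$ with $\log|\mathcal N_n|\le C4^np^2$. We take $\mathcal N_0=\{0\}$, and let $\pi_n\bv$ be a point of $\mathcal N_n$ nearest to $\bv$.

There are at most $\exp(C4^np^2)$ increments $\pi_n\bv-\pi_{n-1}\bv$, and each has $\norm{\cdot}_b$-norm at most $3\cdot2^{-n}K\sqrt s$. A union bound gives
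\[
\norm[\Big]{\sup_{\bv\in\Sigma_s}X(\pi_n\bv-\pi_{n-1}\bv)}_{L^p}\le C\sqrt{sp}\,G+C(2^np)\,F\,2^{-n}K\sqrt s\le Cp\sqrt s\,(KF+G).
\]
We sum over $1\le n\le n_1=\lceil\log_2m\rceil\le Cp$. The remainder satisfies $X(\bv-\pi_{n_1}\bv)\le\sqrt m\,F\,2^{-n_1}K\sqrt s\le KF\sqrt s$. This proves \eqref{eq:chain}.

\emph{Step 2: sums of squares.} Let $\mathbf c_i$ be i.i.d.\ random vectors with $\norm{\mathbf c_i}_\infty\le K$, and put $Y=\sup_{\bv\in\Sigma_s}\sum_i|\mathbf c_i\cdot\bv|^2$. We symmetrize and apply \eqref{eq:chain} with $\ba_i=\bb_i=\mathbf c_i$, for which $F^2=Y$ and $G\le KF$. This gives
\[
\norm{Y}_{L^p}\le m\sup_{\bv\in\Sigma_s}\E|\mathbf c_1\cdot\bv|^2+Cp^2\sqrt s\,K\norm{Y}_{L^p}^{1/2},
\]
and hence
\begin{equation}\label{eq:squares}
\norm{Y}_{L^p}\le2m\sup_{\bv\in\Sigma_s}\E|\mathbf c_1\cdot\bv|^2+Cp^4sK^2 .
\end{equation}

\emph{Step 3: conclusion.} Now let $(\ba_i,\bb_i)$ be the random pairs of the proposition. We apply \eqref{eq:squares} to $\mathbf c_i=\ba_i$, and for each $j$ to $\mathbf c_i=a_{ij}\bb_i$. The maximum over $j$ costs a factor $N^{1/p}\le e$, so
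\[
\norm{F}_{L^p}\le C\big(\sqrt{mU}+p^2\sqrt s\,K_1\big),\qquad \norm{G}_{L^p}\le C\big(\sqrt{mV}+p^2\sqrt s\,K_1K_2\big).
\]
By symmetrization and \eqref{eq:chain}, the supremum in the proposition has $L^p$-norm at most
\[
Cm^{-1}p^2\sqrt s\,\big(K_2\norm{F}_{L^p}+\norm{G}_{L^p}\big).
\]
By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-p}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Let $\tilde\ba_i,\bb_i$ be the vectors of Proposition \ref{prop:dual} at the $i$-th sample, and put $\mathbf M=\frac1m\sum_i\overline{\bb_i}\,\tilde\ba_i^{\mathsf T}$. By Propositions \ref{prop:dual} and \ref{prop:rbop}, with probability at least $1-e^{-p}$,
\[
\sup_{\bu,\bv\in\Sigma_s}|\bv^*(\mathbf M-\mathbf I)\bu|\le\frac1{16}+C(\sqrt\xi+\xi),\qquad \xi=\frac{p^4\cL^2\sqrt{\kappa\Lambda}\,s}m .
\]
The ratio $p^4/m$ is decreasing in $m$ in the range considered, and $p\le C(\cL+\log C^*)$ at the smallest allowed $m$. So $\xi$ is as small as we wish when $C^*$ is large, and the right side is at most $1/8$.

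By \eqref{eq:squares} and Markov's inequality, with probability at least $1-e^{-p}$,
\[
\sup_{\bv\in\Sigma_s}\frac1m\sum_i|\bb_i\cdot\bv|^2\le C\Gamma^2+C\xi\le C\Gamma^2 .
\]
Since $\E P^2=1$ and $P^2\le C\cL$, Chernoff's inequality gives $\sum_iP(\theta_i)^2\le2m$ with probability at least $1-e^{-cm/\cL}$. The three events hold together with probability at least $1-1/N$.

On their intersection $\bT$ is feasible, so $\norm{\bW\bT^\#}_1\le\norm{\bW\bT}_1$. Put $\bz=\bW(\bT-\bT^\#)$. Then
\[
\sum_i|\tilde\ba_i\cdot\bz|^2=2\norm{\mathbf P\mathbf A(\bT-\bT^\#)}_2^2\le16m\epsilon^2 .
\]
The Cauchy--Schwarz inequality gives $|\bv^*\mathbf M\bz|\le C\Gamma\epsilon$ for $\bv\in\Sigma_s$. We apply Lemma \ref{lem:rec} to $\bx=\bW\bT$ and $\bx^\#=\bW\bT^\#$, and use $\norm{\bT-\bT^\#}_2\le\norm{\bz}_2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In this proof $n=\lceil C_2\log(N/\epsilon)\rceil$ and $p=2n$, with $C_2$ large. Say that a probe \emph{sees} a subspace $\mathcal V\subset\mathbb C^N$ if its reading exceeds $\epsilon$ in modulus on some unit vector of $\mathcal V$.

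\medskip\noindent\textbf{Claim.} \emph{There are subspaces $\mathcal V_1,\dots,\mathcal V_Q$ of dimension $d$, consisting of $s$-sparse vectors, such that $dQ\ge c\kappa s/p^4$ and every admissible probe sees at most one of them.}
\medskip

If $\kappa<C_3p$, we take $Q=1$ and a coordinate subspace of dimension $s$. So assume $\kappa\ge C_3p$ with $C_3$ large. Put $L=\kappa^3$ and $\Delta=\lfloor\kappa/p\rfloor$. Then $L\le B$, $\kappa L\le R$ and $\Delta\ge\kappa/(2p)$.

\emph{Step 1: a wave packet.} Fix $x_0\in[1/2,3/4]$ and an integer $k\in[L/4,L/2]$, and put $l_0=\lfloor k/\sqrt{1-x_0^2}\rfloor$. Then $k+L/30\le l_0\le0.76L$. On sequences indexed by $l$, let $(Sf)(l)=f(l+1)$ and $\delta=S-S^{-1}$. For $0\le\mu\le p$ put
\[
[f]_\mu=\sum_{i=0}^\mu\frac{\Delta^i}{i!}\max_{|l-l_0|\le4\kappa}|\delta^if(l)| .
\]
This involves only degrees with $|l-l_0|\le5\kappa$, and these lie strictly between $k$ and $L-1$. The Leibniz rule
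\[
\delta^\mu(fg)=\sum_{i=0}^\mu\binom\mu i(S^{i-\mu}\delta^if)(S^i\delta^{\mu-i}g)
\]
shows that $[fg]_\mu\le[f]_\mu[g]_\mu$ whenever $f$ is supported in $|l-l_0|\le2\kappa$.

Take the uniform distribution on the $\Delta$ points $1-\Delta,3-\Delta,\dots,\Delta-1$, and let $\varphi$ be its $p$-fold convolution, translated by $l_0$. Then $\varphi$ has sum one, has at most $p\Delta\le\kappa$ nonzero entries, and is supported in $|l-l_0|\le\kappa$. Applying $\delta$ to one convolution factor gives a sequence of $\ell_1$-norm $2/\Delta$. So $|\delta^i\varphi|\le(2/\Delta)^i$ for $i\le p$, and $[\varphi]_p\le e^2$.

The packet is the TE field with coefficients $T_{1lk}=\lambda_l^{1/2}\varphi(l)$. It satisfies $\norm{\bT}_2\ge(L/4)\kappa^{-1/2}\ge1$ and
\[
r\,\mathbf E=\hat\bx\times\nabla_Su_r,\qquad u_r=\sum_l\varphi(l)\,\psi_{1l}(r)\,Y_l^k .
\]

\emph{Step 2: the radial factor varies slowly with $l$.} Fix $r\ge R$ and write $\psi(l)=\psi_{1l}(r)$. The recurrence $\mathsf h_{l-1}+\mathsf h_{l+1}=(2l+1)\mathsf h_l/r$ reads $\delta\psi=\ii(2l+1)\psi/r$. Therefore
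\[
\delta^{i+1}\psi=\frac\ii r\Big((2l+1)\,\delta^i\psi+2i\,(S+S^{-1})\,\delta^{i-1}\psi\Big).
\]
Let $M_i$ be the maximum of $|\delta^i\psi|$ over $|l-l_0|\le5\kappa-i$, and let $M_{-1}=0$. Corollary \ref{cor:rad} gives $M_0\le C$. For $i<p$,
\[
M_{i+1}\le\frac{2L}RM_i+\frac{4p}RM_{i-1}\le\frac2\Delta M_i+\frac4{\Delta^2}M_{i-1}.
\]
By induction $M_i\le M_0(4/\Delta)^i$. Hence $[\psi]_p\le C$ and $[\varphi\psi]_p\le C$, uniformly in $r\ge R$.

\emph{Step 3: localization near a cone.} We have $\cos\theta\,Y_l^k=\alpha(l+1)Y_{l+1}^k+\alpha(l)Y_{l-1}^k$, where $\alpha(z)=\sqrt{(z^2-k^2)/(4z^2-1)}$. So multiplication by $\cos^2\theta-x_0^2$ acts on coefficient sequences as
\[
\mathcal J=\tfrac14x_0^2\,\delta^2+e_-S^{-2}+e_0+e_+S^2,
\]
where
\[
e_-=\alpha(l)\alpha(l-1)-\tfrac14x_0^2,\quad e_0=\alpha(l)^2+\alpha(l+1)^2-\tfrac12x_0^2,\quad e_+=\alpha(l+1)\alpha(l+2)-\tfrac14x_0^2 .
\]
The function $\alpha$ is analytic and bounded in the disc $|z-l_0|\le L/40$, and $|\alpha(l_0)-x_0/2|\le C/L$. By Cauchy's estimates, each $e_*\in\{e_-,e_0,e_+\}$ satisfies $|e_*|\le C\kappa/L$ and $|\delta^ie_*|\le i!\,(C/L)^i$ for $1\le i\le p$ and $|l-l_0|\le4\kappa$. Thus $[e_*]_p\le C\kappa^{-2}$. By definition of the seminorms, we also have $[\delta^2f]_{\mu-2}\le(p/\Delta)^2[f]_\mu$. It follows that, for some $C_4\ge1$,
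\[
[\mathcal Jf]_{\mu-2}\le C_4\,p^4\kappa^{-2}\,[f]_\mu\qquad(2\le\mu\le p)
\]
whenever $f$ is supported in $|l-l_0|\le2\kappa-2$.

Each application of $\mathcal J$ widens the support by two on each side, and $2n\le\kappa$. So we may apply this bound $n$ times, starting from $f=\varphi\psi$. With $\omega=eC_4p^4\kappa^{-2}$, all coefficients of $(\cos^2\theta-x_0^2)^nu_r$ are then at most $C(\omega/e)^n$ in modulus. This function and its surface gradient are therefore bounded by $CB^3(\omega/e)^n$. We divide by $(\cos^2\theta-x_0^2)^n$ and use $n/\omega\le\kappa^2\le B$. The result is
\begin{equation}\label{eq:cone}
r|\mathbf E|=|\nabla_Su_r|\le CB^4e^{-n}\qquad\text{if }r\ge R\text{ and }|\cos^2\theta-x_0^2|\ge\omega .
\end{equation}

\emph{Step 4: proof of the claim.} Let $d=\lceil s/(8\kappa)\rceil$. Since $\kappa\le s\le\kappa L$, we have $d\kappa\le s$, and the interval $[L/4,L/2]$ contains $d$ distinct orders $k$. For a given $x_0$, the $d$ corresponding packets are orthogonal and span a space of $s$-sparse vectors. By \eqref{eq:cone}, every unit vector of this space satisfies $r|\mathbf E|\le CB^5e^{-n}\le\epsilon$ at all points with $r\ge R$ outside the zone $|\cos^2\theta-x_0^2|<\omega$.

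Let $x_0^2$ run through the points $1/4,\,1/4+4\omega,\,1/4+8\omega,\dots$ of $[1/4,9/16]$. This gives $Q\ge c/\omega$ spaces, so $dQ\ge c\kappa s/p^4$. In the variable $\cos^2\theta$, the zones are separated by gaps of length $2\omega>2\kappa^{-2}$. The map $\bx\mapsto\hat\bx$ is $1/R$-Lipschitz on $|\bx|\ge R$. So $\cos^2\theta$ varies by at most $2R^{-1/2}\le2\kappa^{-2}$ on the set $\Omega$ of an admissible probe. Thus $\Omega$ meets at most one zone, and the claim is proved.

\emph{Step 5: counting.} Condition on the probes and on any randomness of the algorithm. Choose $\mathcal V$ uniformly among $\mathcal V_1,\dots,\mathcal V_Q$, and choose $\bT$ uniformly on its unit sphere. Let the noise set to zero the readings of the probes that do not see $\mathcal V$, and leave the other readings unchanged. This perturbs each reading by at most $\epsilon$.

Let $\Pi$ be the orthogonal projection in $\mathcal V$ whose kernel is the common kernel of the probes that see $\mathcal V$. Its rank is at most the number of these probes, so $\E\norm{\Pi\bT}_2^2\le m/(dQ)$. The vector $\bT'=2\Pi\bT-\bT$ has the same distribution as $\bT$ and produces the same data. Also $\norm{\bT-\bT'}_2>1$ unless $\norm{\Pi\bT}_2^2\ge3/4$. The probability of success is therefore at most
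\[
\frac12+\frac12\,\mathbb P\big\{\norm{\Pi\bT}_2^2\ge3/4\big\}\le\frac12+\frac{2m}{3dQ}.
\]
After removing the conditioning, this probability is at least $2/3$ by assumption. Hence $m\ge dQ/4\ge c\kappa s/p^4$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
In both cases we find a dual system $\bb$ such that, for all $\bu$ and $\bv$,
\begin{equation}\label{eq:fixed}
\norm{\E\,\overline{\bb}\,\ba^{\mathsf T}-\mathbf I}_{2\to2}\le\tfrac1{16},\quad
\E|\ba\cdot\bu|^2\le C\norm{\bu}_2^2,\quad \E|\bb\cdot\bv|^2\le C\beta^2\norm{\bv}_2^2,\quad \norm{\bb}_\infty\le K .
\end{equation}
In case (b), Proposition \ref{prop:dual} with $\Lambda=B^{1/3}$ gives this with $\beta=1$ and $K^2=C\cL^2\kappa$.

\emph{Step 1: the dual system for source-free fields.} The radial factors in $\ba$ are now $\psi^\circ_{hl}=\frac12(\psi_{hl}\pm\overline{\psi_{hl}})$, with a sign depending on $h$ and $l$. Their moduli are $|f|$ and $|f'|$, where $f=r\,\mathsf j_l(r)$. The function $\Phi=f'^2+(1-\lambda_l/r^2)f^2$ has derivative $2\lambda_lf^2/r^3\ge0$ and tends to one, so $\Phi\le1$. Since $(r\Phi)'=f'^2+(1+\lambda_l/r^2)f^2$, we get $\int_0^{2R}(f^2+f'^2)\le2R$ for every $R$. By the analogue of \eqref{eq:orth}, $\E|\ba\cdot\bu|^2\le2\norm{\bu}_2^2$.

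Let $J=|\mathcal R|\le C\cL$, and let $R(l)$ be the smallest element of $\mathcal R$ that is at least $2(l+1)$. Then $R(l)\le Cl$. By Corollary \ref{cor:rad}, if $R_0$ is large enough,
\[
\gamma_j:=\E\big[|\psi^\circ_{hl}|^2\,\big|\,R=R(l)\big]=\tfrac12\,\E\big[|\psi_{hl}|^2\pm\operatorname{Re}\psi_{hl}^2\,\big|\,R=R(l)\big]\in[c,C].
\]
With $D=C_1\cL^3$, define
\[
b_j^0=J\gamma_j^{-1}\,\mathbf 1\{R=R(l)\}\,a_j,\qquad b_j=b_j^0\,\mathbf 1\{g_{lk}\le D\}.
\]
Angular orthogonality gives $\E\,\overline{\bb^0}\,\ba^{\mathsf T}=\mathbf I$ and $\E|\bb^0\cdot\bv|^2\le CJ\norm{\bv}_2^2$.

The last inequality of Corollary \ref{cor:rad} involves only $|c_l|$ on its right side, so it holds for $\psi^\circ_{hl}$ too. Hence, conditionally on $R$, \eqref{eq:key1} holds for vectors supported on the degrees with $R(l)=R$. For these degrees $R/l\le C$, and so
\[
\E|(\bb^0-\bb)\cdot\bv|^2\le CJ\sum_j\frac{\E g_{lk}^2}D\,|v_j|^2\le\frac C{C_1}\norm{\bv}_2^2 .
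\]
For $C_1$ large, this proves \eqref{eq:fixed} with $\beta^2=\cL$ and $K^2=CJ^2D\le C\cL^5$.

\emph{Step 2: the algorithm.} We use hard thresholding with a dual system as in \cite{LBJ}, fresh samples in each iteration as in \cite{Gross}, and the classical median-of-means estimator. A preconditioned reading is $\tilde y=\sqrt2\,Py=\ba\cdot\bT+\tilde\eta$, where $\E|\tilde\eta|^2\le2\epsilon^2$. Divide the samples into $t$ batches, each made of $C\log(tN)$ groups of $CsK^2$ samples. The assumptions on $m$ allow this in both cases.

Start from $\bT^{(0)}=0$. Given $\bT^{(n)}$, average the vector $\overline{\bb}\,(\tilde y-\ba\cdot\bT^{(n)})$ over each group of a new batch. Let $\mathbf d$ be the coordinatewise median of these averages, taken separately for real and imaginary parts. Obtain $\bT^{(n+1)}$ by keeping the $s$ largest entries of $\bT^{(n)}+\mathbf d$. The output is $\bT^\#=\bT^{(t)}$.

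Condition on the earlier batches and put $\bu=\bT-\bT^{(n)}$. By \eqref{eq:fixed}, the vector being averaged has mean $\bu+\bz_1$, where $\norm{\bz_1}_2\le\norm{\bu}_2/16+C\beta\epsilon$. Each of its coordinates has variance at most $CK^2(\norm{\bu}_2+\epsilon)^2$. We apply Chebyshev's inequality within each group and Hoeffding's inequality across the groups. With probability at least $1-1/(tN)$,
\[
\mathbf d=\bu+\bz_1+\bz_2,\qquad \norm{\bz_2}_\infty\le\frac{\norm{\bu}_2+\epsilon}{16\sqrt{2s}} .
\]

If $\bx$ is $s$-sparse, then keeping the $s$ largest entries of $\bx+\bz$ gives a vector within $2\norm{\bz_{\mathcal S}}_2$ of $\bx$. Here $\mathcal S$ is the union of the supports of $\bx$ and of the thresholded vector, so $|\mathcal S|\le2s$. Taking for $\bx$ a best $s$-term approximation of $\bT$, we obtain
\[
\norm{\bT-\bT^{(n+1)}}_2\le3\sigma_s(\bT)_2+2\norm{\bz_1}_2+2\sqrt{2s}\,\norm{\bz_2}_\infty
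\le\tfrac14\norm{\bT-\bT^{(n)}}_2+3\sigma_s(\bT)_2+C\beta\epsilon .
\]
Iterating this inequality $t$ times gives both bounds. \qed

\end{document}
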